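# Finding reliable summaries in discriminable finite-dimensional data: optimal distribution-free rates and a transition at dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminability is the probability $D$ that a measurement lies closer to its own replicate than to a measurement of another item. It scores a whole multivariate measurement, whereas most analyses use scalar summaries, which are scored by the intraclass correlation coefficient (ICC). We ask whether discriminable data must contain any reliable summary. For Euclidean data in $d$ dimensions, assuming only that replicates are i.i.d. given the item, we prove that some possibly nonlinear summary has ICC at least $1-32(1-D)^{\alpha_d}$. The exponent $\alpha_d$ is $1$ for $d=1$, is $1/2$ for $d=2,3,4$, and is $2/d$ thereafter. This rate is optimal in every dimension, up to an absolute constant. For $d\ge2$ it is achieved by an invertible normalization that uses no item labels. We also find the worst-case rate for the $k$ best uncorrelated summaries, up to a constant depending on $d$. Finally, as $d$ grows, the guaranteed ICC stays bounded away from zero exactly when $1-D$ is exponentially small in $d$.

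## 1 Introduction

A brain image or an expression profile is usually reduced to a few numbers before it informs a decision. The customary measure of the test-retest reliability of such a number is its intraclass correlation coefficient (ICC) [2]. When data are collected and processed, however, it is seldom known which numbers will be wanted.

Bridgeford et al. [1] therefore propose choosing among designs by their *discriminability* (`Discr`), which needs only a distance between whole measurements. Part of their motivation is that an irreproducible measurement cannot have reproducible summaries. Their proposal raises the converse question: if `Discr` is high, must *some* summary be reliable? The two kinds of reliability can be far apart in practice. Most of the connectome datasets in [1] have `Discr` above $0.9$, while a meta-analysis puts the average ICC of a single functional connection at $0.29$ [3].

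The existing links between the two statistics are parametric. Wang et al. [4] express `Discr` as an increasing function of ICC in the univariate Gaussian model. In the multivariate Gaussian model, they bound an approximation of `Discr` by functions of the image intraclass correlation (I2C2) [5]. The Bayes error bound in [1] assumes additive Gaussian noise and a fixed population of labeled items. We know of no distribution-free answer.

We show that **near-perfect discriminability forces reliable summaries to exist in every fixed dimension, and we determine the worst-case rate in each dimension.**

Our tools come from spectral geometry. Hersch [6] and Li and Yau [7] bounded a first eigenvalue by moving a measure conformally to a balanced position on the sphere. Miller et al. [8] and Spielman and Teng [9] brought this idea to systems of $n$ balls in $\mathbb R^d$ that cover no point more than $p$ times. For the intersection graph of such a system, with maximum degree $\Delta$, Spielman and Teng obtain an eigenvalue bound of order $\Delta(p/n)^{2/d}$. Korevaar [10] and Grigor'yan, Netrusov and Yau [11] treated higher eigenvalues of manifolds. Lee [12] did so for sphere-packed graphs, up to logarithmic factors.

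These spectral bounds for graphs limit the overlap of the balls at every point. `Discr` limits overlap only on average, and this changes the answer: the exponent $2/d$ is false for $d\le3$. The closest result under an average constraint is that of Fox and Tidor [13], who find separators of size $O_d(m^{1/d}n^{1-2/d})$ for $n$ balls with $m$ intersecting pairs. A separator is the analogue of a binary summary, and their bound corresponds to the exponent $1/d$. This agrees with our exponent for $d=2$ and is smaller for every $d\ge3$.

Our contributions are as follows.

1. We determine how far the best ICC can fall short of one, given `Discr` and the Euclidean dimension, up to absolute constants (Theorem 1).
2. We give a label-free pipeline that achieves this rate for $d\ge2$, with a finite-sample version (Theorem 2 and Corollary 3).
3. We find the rate for $k$ uncorrelated summaries in fixed dimension, and extend the guarantee to metric spaces with a non-atomic doubling measure (Theorem 4).
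4. We show that in high dimensions a nonvanishing guarantee requires, and follows from, an exponentially small value of $1-D$ (Theorem 5).

## 2 Methods

**2.1 The repeated measurement model** An *experiment* draws an item $\theta$ from a population and then draws measurements $X,X'$ that are i.i.d. given $\theta$. The noise may depend on the item in any way, and no moments are assumed. Measurements lie in a complete separable metric space $(\mathcal X,\delta)$, which is Euclidean $\mathbb R^d$ unless stated otherwise. Let $(Y,Y')$ be an independent copy of $(X,X')$. As in [1], population `Discr` is

$$D=\mathbb P\big(\delta(X,X')<\delta(X,Y)\big).$$

Ties count as failures, so $1-D\ge\mathbb P(X=Y)$.

**2.2 The reliability of the best summaries** A *summary* is a real function $f$ with $0<\operatorname{Var}f(X)<\infty$. Its within-item variance and its ICC are

$$W(f)=\tfrac12\mathbb E\big(f(X)-f(X')\big)^2,\qquad \mathrm{ICC}(f)=1-\frac{W(f)}{\operatorname{Var}f(X)}=\frac{\operatorname{Var}\mathbb E[f(X)\mid\theta]}{\operatorname{Var}f(X)}.$$

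For a vector-valued function $\phi$, $\mathrm{I2C2}(\phi)$ is the average of the ICCs of its coordinates, weighted by their variances.

**Definition 1.** *Let*

$$\rho_k=\sup_V\ \inf_{f\in V\setminus\{0\}}\mathrm{ICC}(f),$$

*where $V$ ranges over $k$-dimensional spaces of square-integrable, mean-zero functions of $X$. Set $\rho_k=0$ if there is no such space. The worst-case shortfall is*

$$\Gamma_k(d,\varepsilon)=\sup\{1-\rho_k:\ \text{experiments in }\mathbb R^d\text{ with }D\ge1-\varepsilon\}.$$

If $\rho_k>r$, there are $k$ uncorrelated summaries all of whose nonzero linear combinations have ICC above $r$. The number $\rho_1$ is the squared maximal correlation between $\theta$ and $X$. It is thus also the supremum of the $R^2$ with which any trait of the item can be predicted from one measurement.

Nonlinear summaries are needed. Let $X=\theta+M\xi G$, where $\theta,G\sim\mathcal N(0,I_d)$ and $\xi\sim\mathrm{Bern}(q)$ are independent, and $\xi,G$ are redrawn for each replicate. Then $D\ge(1-q)^2$, while every linear summary has ICC $1/(1+qM^2)$.

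**2.3 A label-free normalization** For $a\in\mathbb R^d$ and $b>0$, let

$$\phi(x)=\frac{\big(2b(x-a),\ |x-a|^2-b^2\big)}{|x-a|^2+b^2}\in S^d\subset\mathbb R^{d+1}.$$

This inverse stereographic projection is one-to-one, so it discards no information. We call it *balanced* if $\mathbb E\phi(X)=0$. Balance depends only on the law of a single measurement. It is the conformal centering of [6, 14]. It is also the likelihood equation for the location and scale of a spherical $t$ distribution with $d$ degrees of freedom (see [15] for $d=1$).

**2.4 Non-Euclidean measurements** Outside $\mathbb R^d$ we use the following notion of dimension, in which $d>0$ need not be an integer.

**Assumption 1.** *The space $\mathcal X$ carries a non-atomic Borel measure $\nu$, finite and positive on open balls, such that*

$$\nu(B(x,R))\le\Lambda(R/r)^d\,\nu(B(x,r))\qquad\text{for all }x\text{ and }0<r\le R.$$

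The measure $\nu$ need not be related to the data. Every norm on $\mathbb R^d$ qualifies, with $\Lambda=1$. So does a compact smooth $d$-dimensional submanifold of any Euclidean space, with $\Lambda$ depending on the submanifold.

## 3 Results

Throughout, $\alpha_1=1$ and $\alpha_d=\min(1/2,\,2/d)$ for integers $d\ge2$.

**3.1 Discriminability bounds the reliability of the best summary**

**Theorem 1.** *For every $d\ge1$ and $0<\varepsilon\le1/2$,*

$$\frac{1}{700}\,\varepsilon^{\alpha_d}\ \le\ \Gamma_1(d,\varepsilon)\ \le\ 32\,\varepsilon^{\alpha_d}.$$

Appendix B proves the upper bound and Appendix C the lower bound. Three different experiments are worst, up to constants:

| Dimension | Order of the shortfall | Experiment attaining it |
|---|---|---|
| $d=1$ | $1-D$ | a few items yield pure noise |
| $d=2,3,4$ | $(1-D)^{1/2}$ | items are the links of a planar hierarchy |
| $d\ge4$ | $(1-D)^{2/d}$ | isotropic Gaussian items and noise |

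From dimension four onward, no experiment is worse than the Gaussian one by more than an absolute constant. In dimensions two and three the worst case has a different form. A hierarchy joins distant parts of the population through sparsely populated coarse levels, where even a large measurement error passes few other items.

The proof shows why the transition occurs at four. `Discr` controls the moment of order $d/2$ of the normalized distance between replicates, whereas ICC depends on the moment of order $2$.

**3.2 A single label-free pipeline achieves the optimal rate**

**Theorem 2.** *Let $d\ge2$ and $D>3/4$. A balanced $\phi$ exists, and every balanced $\phi$ satisfies*

$$\mathrm{I2C2}(\phi)\ge1-32(1-D)^{\alpha_d}.$$

*In particular, one of its $d+1$ coordinates has at least this ICC.*

For $d=1$ the rank of the measurement plays the same role. The guarantee also holds deterministically for a dataset.

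**Corollary 3.** *Let $n$ items have measurements $x_i,x_i'\in\mathbb R^d$, $d\ge2$, with sample discriminability $\hat D$. Suppose that $\hat\varepsilon=1-\hat D+1/n<1/4$. Then some $\phi$ is balanced for the $2n$ pooled points, and*

$$\frac1n\sum_{i=1}^n\langle\phi(x_i),\phi(x_i')\rangle\ge1-32\,\hat\varepsilon^{\alpha_d}.$$

Both statements are proved in Appendix B. In the corollary, $\phi$ is fitted without knowing which points are replicates of one another.

**3.3 Higher discriminability guarantees more reliable summaries**

**Theorem 4.** *For all $d,k\ge1$ and $0<\varepsilon\le1/2$,*

$$\frac1{1400}\min(1,k\varepsilon)^{\alpha_d}\ \le\ \Gamma_k(d,\varepsilon)\ \le\ C_d\min(1,k\varepsilon)^{\alpha_d},$$

*where $C_d$ depends only on $d$. In any space satisfying Assumption 1,*

$$1-\rho_k\le C_{d,\Lambda}\,\big(k(1-D)\big)^{\min(1/2,\,2/d)}.$$

The proof is in Appendix D. The theorem gives the scale of `Discr` a concrete meaning. For $0<\eta<1$, every experiment in $\mathbb R^d$ with $D<1$ has at least

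$$\left\lfloor\frac{c_d\,\eta^{1/\alpha_d}}{1-D}\right\rfloor$$

uncorrelated summaries with ICC at least $1-\eta$, where $c_d>0$. In fixed dimension, the guaranteed number of reliable summaries is thus inversely proportional to $1-D$.

**3.4 High-dimensional guarantees require exponentially few failures** Theorem 1 is informative only when $(1-D)^{2/d}$ is small. A different argument covers the remaining range for large $d$. Let $A(n,s)$ be the largest number of unit vectors in $\mathbb R^n$ with pairwise inner products at most $s$, and let $\mathcal R(s)=\limsup_n n^{-1}\log A(n,s)$.

**Theorem 5.** *(i) For $d\ge2$, $D>3/4$ and $0\le s<1$, every balanced $\phi$ satisfies*

$$\mathrm{I2C2}(\phi)\ge s-(1+s)\sqrt{8(1-D)\,A(d+1,s)}.$$

*(ii) Fix $\tau>0$. As $d\to\infty$, every limit point $\rho$ of the guaranteed reliability $1-\Gamma_1(d,e^{-\tau d})$ satisfies*

$$1-e^{-2\tau}\ \le\ \sup\{s\in[0,1):\mathcal R(s)<\tau\}\ \le\ \rho\ \le\ \sqrt{1-e^{-2\tau}}.$$

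The proof is in Appendix E. Since $\Gamma_1$ is monotone in $\varepsilon$, the guarantee $1-\Gamma_1(d,\varepsilon_d)$ tends to zero if and only if $d^{-1}\log(1/\varepsilon_d)\to0$. It tends to one if and only if $d^{-1}\log(1/\varepsilon_d)\to\infty$.

## 4 Discussion

These results support `Discr` as a design criterion when the data have low intrinsic dimension. There, driving `Discr` toward one makes a growing number of uncorrelated summaries reliable, whatever the noise distribution.

They also show that a value of `Discr` must be read together with a dimension. A connectome on $200$ regions has $d=19{,}900$ edges. In that dimension, the Gaussian experiment of Appendix C.3 with $\rho=0.05$ has $D>0.9997$, yet no trait can be predicted with $R^2$ above $0.05$. High `Discr` alongside low ICC for every summary is therefore possible. By Theorem 4, as $D\to1$ it requires the parameters $d$ or $\Lambda$ of the data space to grow.

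**Limitations** The constants are not optimized. For $2\le d\le4$ the upper bound of Theorem 1 is informative only when $1-D<2^{-10}$, and our $C_d$ grows exponentially with $d$. The planar worst case uses item-dependent noise, so we do not claim that the exponent $1/2$ is optimal for additive noise when $d=2,3$. A reliable summary may also be scientifically uninteresting, as an indicator of the scanning site would be.

Theorem 5(ii) brackets the high-dimensional guarantee without determining it. The two bounds adjacent to $\rho$ coincide if Shannon's bound $\mathcal R(s)\ge-\frac12\log(1-s^2)$ [16] is an equality, which to our knowledge remains open. Any upper bound on $\mathcal R$, such as those in [17, 18], can be substituted into the theorem.

**Conclusion** In fixed dimension, a comparison of distance ranks is enough to certify that reliable scalar summaries exist. The worst-case rate is the Gaussian one from dimension four onward, and is a square root in dimensions two through four.

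## Appendix A. An Overlap Inequality.

In all proofs of guarantees, write $\varepsilon=1-D=\mathbb P(\delta(X,Y)\le\delta(X,X'))$. Let $B$ and $B'$ be the open balls of radius $\delta(X,X')/2$ centered at $X$ and $X'$. They have the same law.

**Lemma 6.** *For every finite Borel measure $\sigma$ on $\mathcal X$,*

$$\mathbb E\sqrt{\sigma(B)}\le\sqrt{2\varepsilon\,\sigma(\mathcal X)}.$$

*Proof.* Let $\tilde B$ be the open ball of radius $\delta(Y,Y')/2$ centered at $Y$, which is an independent copy of $B$. If $B$ meets $\tilde B$, then $\delta(X,Y)<\max\{\delta(X,X'),\delta(Y,Y')\}$. Hence $\mathbb P(B\cap\tilde B\neq\emptyset)\le2\varepsilon$.

Set $H(z)=\mathbb E[\mathbb 1\{z\in B\}\,\sigma(B)^{-1/2}]$, where the integrand is zero if $\sigma(B)=0$. By Tonelli's theorem,

$$\int H\,d\sigma=\mathbb E\sqrt{\sigma(B)},\qquad \int H^2\,d\sigma=\mathbb E\,\frac{\sigma(B\cap\tilde B)}{\sqrt{\sigma(B)\sigma(\tilde B)}}\le\mathbb P(B\cap\tilde B\ne\emptyset).$$

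The Cauchy–Schwarz inequality $(\int H\,d\sigma)^2\le\sigma(\mathcal X)\int H^2d\sigma$ completes the proof. ∎

We pair this lemma with an elementary implication. For a random variable $0\le Z\le1$ and any $d>0$,

$$\mathbb E Z^{d/2}\le\sqrt t\quad\Longrightarrow\quad\mathbb EZ^2\le t^{\min(1/2,\,2/d)}.\tag{1}$$

For $d\le4$ this holds because $Z^2\le Z^{d/2}$. For $d\ge4$ it is Jensen's inequality.

## Appendix B. `Discr` Provides a Reliable Summary.

The next lemma is classical [6, 14]. We include a proof in our parametrization.

**Lemma 7.** *If every atom of the law of $X$ has mass less than $1/2$, a balanced $\phi$ exists.*

*Proof.* Define

$$\Psi(a,b)=\mathbb E\log\frac{b^2+|X-a|^2}{b\,(1+|X|^2)}.$$

The integrand is bounded in $X$, and its gradient in $(a,b)$ is $-\phi(X)/b$. It therefore suffices to show that $\Psi$ attains its minimum on $\{b>0\}$.

Let $\Phi(p)=(2p,|p|^2-1)/(1+|p|^2)$ for $p\in\mathbb R^{d+1}$. This map takes values in the unit sphere and satisfies

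$$|\Phi(p)-\Phi(q)|^2=\lambda(p)\lambda(q)\,|p-q|^2,\qquad\lambda(p)=\frac2{1+|p|^2}.\tag{2}$$

Put $h=2b/(1+|a|^2+b^2)\le1$ and $\ell=|\Phi(X,0)-\Phi(a,b)|$. By (2), $\Psi=\mathbb E\log(\ell^2/(2h))$. Comparing the $(d+1)$th coordinates gives $\ell\ge h$.

By compactness of the sphere and the hypothesis on atoms, there are $\eta\in(0,1)$ and $m<1/2$ such that $\Phi(X,0)$ falls in any given ball of radius $\eta$ with probability at most $m$. Thus $\mathbb E\log\ell\ge m\log h+\log\eta$, and

$$\Psi\ge(1-2m)\log(1/h)+\log(\eta^2/2).$$

For $t>0$ the set $\{h\ge t\}$ is a compact subset of $\{b>0\}$. So the continuous function $\Psi$ attains its minimum. ∎

*Proof of Theorem 2.* An atom of mass at least $1/2$ would give $\varepsilon\ge\mathbb P(X=Y)\ge1/4$. Lemma 7 therefore applies. Let $\phi$ be balanced. Then $\phi(X)$ has mean zero and total variance one, so

$$\mathrm{I2C2}(\phi)=\mathbb E\langle\phi(X),\phi(X')\rangle=1-\tfrac12\mathbb E|\phi(X)-\phi(X')|^2.\tag{3}$$

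The set $\phi(B)$ is a spherical cap. Let $\psi$ be its angular radius, with $\psi=0$ if it is empty, and let $w=\sin\min(\psi,\pi/2)$. The cap has Euclidean diameter $2w$. Since $d\ge2$, its normalized area is

$$\frac{\int_0^\psi\sin^{d-1}t\,dt}{\int_0^\pi\sin^{d-1}t\,dt}\ \ge\ \frac12\int_0^{\min(\psi,\pi/2)}\sin^{d-1}t\,\cos t\,dt=\frac{w^d}{2d}.$$

Apply Lemma 6 to the pullback of normalized area under $\phi$. This gives $\mathbb Ew^{d/2}\le\sqrt{4d\varepsilon}$. By (1),

$$\mathbb Ew^2\le(4d\varepsilon)^{\alpha_d}\le4\varepsilon^{\alpha_d},$$

because $4d\le16$ for $d\le4$ and $4d\le2^d$ for $d\ge4$.

Define $w'$ from $B'$ in the same way. If $X\ne X'$, the closures of $B$ and $B'$ share the midpoint of $X$ and $X'$. In all cases, then, $|\phi(X)-\phi(X')|\le2w+2w'$. By (3),

$$1-\mathrm{I2C2}(\phi)\le4\,\mathbb E(w^2+w'^2)=8\,\mathbb Ew^2\le32\,\varepsilon^{\alpha_d}.\qquad∎$$

*Proof of Corollary 3.* Lemmas 6 and 7, and the bound just proved on $\mathbb E\langle\phi(X),\phi(X')\rangle$, use only the exchangeability of $(X,X')$. Take $(X,X')$ to be the two measurements of a uniformly chosen item, in random order. An independent copy comes from the same item with probability $1/n$. Otherwise the comparison fails with probability $1-\hat D$. Hence $\varepsilon\le\hat\varepsilon$. ∎

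*Proof of the upper bound in Theorem 1.* The bound is trivial if $\varepsilon\ge1/4$. Otherwise, for $d\ge2$, it follows from Theorem 2.

For $d=1$, let $F(x)=\mathbb P(Y<x)+\frac12\mathbb P(Y=x)$. Any $Y$ in the closed interval between $X$ and $X'$ causes a failure, so

$$\mathbb E|F(X)-F(X')|\le\varepsilon.\tag{4}$$

Thus $W(F)\le\varepsilon/2$. If the atoms of the law of $X$ have masses $m_i$, the variance formula for mid-ranks gives $\operatorname{Var}F(X)=(1-\sum m_i^3)/12$. Since $\sum m_i^3\le\mathbb P(X=Y)\le\varepsilon<1/4$, we obtain $1-\mathrm{ICC}(F)\le8\varepsilon$. ∎

## Appendix C. Worst-Case Experiments.

Fix $0<\varepsilon\le1/2$. The following three constructions prove the lower bound in Theorem 1.

**C.1 Dimension one** With probability $2\varepsilon$, an item returns independent uniform draws from $[0,1]$. Otherwise it is a uniform point of $[0,1]$, measured exactly. Then $D=1-\varepsilon$, and every summary has ICC $1-2\varepsilon$.

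**C.2 Dimensions two to four** It suffices to work in the plane. Let $\gamma=3/2$ and $\beta=11/10$, and define

$$v_j(t)=\gamma^{-j}\big(\lfloor\gamma^jt\rfloor,\ 4\big),\qquad t\in[0,1),\ j\ge0.$$

The first coordinate of $v_j(t)$ lies in $(t-\gamma^{-j},t]$. Also $v_0(t)=(0,4)$ for every $t$.

An item is a pair $(J,T)$ of independent variables, where $T$ is uniform on $[0,1)$ and

$$\mathbb P(J=j)=\beta^j/S\quad(1\le j\le M),\qquad S=S_M=\sum_{j=1}^M\beta^j.$$

Each measurement equals $v_{J-1}(T)$ or $v_J(T)$ with equal probability.

*The experiment is discriminable.* Condition on $J=j$ and write $u=\gamma^{-j}$. The two possible measurements have heights $6u$ and $4u$. Their first coordinates differ by less than $1.5u$. So $|X-X'|<2.5u$, and a failure requires $|X-Y|<2.5u$.

Write $Y=v_i(\tilde T)$, where $(\tilde J,\tilde T)$ is the other item and $i\in\{\tilde J-1,\tilde J\}$. In a failure, the height $4\gamma^{-i}$ lies in $(1.5u,\,8.5u)$. This forces $j-1\le i\le j+2$, and hence $j-1\le\tilde J\le j+3$. The first coordinates of $X$ and $Y$ then fall short of $T$ and $\tilde T$ by amounts in $[0,1.5u)$. So $|T-\tilde T|<4u$.

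Since $\sum_{l=-1}^3\beta^l<6$ and $\beta^2/\gamma=121/150$,

$$1-D\le\sum_{j=1}^M\frac{\beta^j}S\cdot\frac{6\beta^j}S\cdot8\gamma^{-j}\le\frac{48}{S^2}\cdot\frac{121}{29}<\Big(\frac{15}S\Big)^2.$$

*Every summary falls short.* Given $f$, put $\Delta_j=f(v_j(T))-f(v_{j-1}(T))$. Then

$$W(f)=\frac1{4S}\sum_{j=1}^M\beta^j\,\mathbb E\Delta_j^2.$$

By telescoping, Cauchy–Schwarz, and $\sum_{j\ge1}\beta^{-j}=10$,

$$\operatorname{Var}f(X)\le\mathbb E\big(f(X)-f(0,4)\big)^2\le\mathbb E\Big(\sum_{j=1}^M|\Delta_j|\Big)^2\le10\sum_{j=1}^M\beta^j\,\mathbb E\Delta_j^2=40S\,W(f).$$

Thus $1-\rho_1\ge1/(40S)$.

Choose the least $M$ with $S_M\ge15/\sqrt\varepsilon$. Then $D\ge1-\varepsilon$. Moreover $S_M=\beta(1+S_{M-1})\le17.5/\sqrt\varepsilon$, so $1-\rho_1\ge\sqrt\varepsilon/700$.

**C.3 Dimensions four and above** Let $\theta\sim\mathcal N(0,\rho I_d)$ with $0<\rho<1$, and add independent $\mathcal N(0,(1-\rho)I_d)$ noise. By Mehler's formula, the operator $f\mapsto\mathbb E[f(X')\mid X]$ multiplies Hermite polynomials of total degree $j$ by $\rho^j$. Hence $\rho_1=\rho$.

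The difference $|X-Y|^2-|X-X'|^2$ is a sum of $d$ independent terms $(X_i'-Y_i)(2X_i-X_i'-Y_i)$. The two factors are centered and jointly Gaussian, with variances $2$ and $6-4\rho$ and covariance $2\rho$. Their correlation is $r=\rho/\sqrt{3-2\rho}$. Up to a common positive scale, each term is therefore distributed as

$$Q=\tfrac{1+r}2G_1^2-\tfrac{1-r}2G_2^2,$$

with $G_1,G_2$ independent standard normals. For $t=r/(1-r^2)$ we have $\mathbb Ee^{-tQ}=\sqrt{1-r^2}$. Markov's inequality gives

$$1-D\le(1-r^2)^{d/2}=\left(\frac{(1-\rho)(3+\rho)}{3-2\rho}\right)^{d/2}\le\big(4(1-\rho)\big)^{d/2}.$$

Taking $1-\rho=\varepsilon^{2/d}/4$ completes the proof of Theorem 1. ∎

Since $r^2\ge\rho^2/3$, we also have $1-D\le e^{-d\rho^2/6}$. This gives the numerical example in Section 4.

## Appendix D. `Discr` Provides Many Reliable Summaries.

We use the following decomposition, from [11, Corollary 3.2]; see also [19, Proposition 2.1]. For an annulus $\mathcal A=\{r\le\delta(\cdot,a)<R\}$ with $0\le r<R<\infty$, write $2\mathcal A=\{r/2\le\delta(\cdot,a)<2R\}$.

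**Theorem (Grigor'yan–Netrusov–Yau).** *Suppose that in a separable metric space every ball is precompact and is covered by $N$ balls of half its radius. For every non-atomic probability measure $\mu$ and every $m\ge1$, there are annuli $\mathcal A_1,\dots,\mathcal A_m$ such that $\mu(\mathcal A_i)\ge c_N/m$ and the sets $2\mathcal A_i$ are disjoint. The constant $c_N>0$ depends only on $N$.*

The next lemma adapts the usual way of applying this theorem. Throughout, $m=2(k+1)$.

**Lemma 8.** *Let $f_1,\dots,f_m$ be bounded functions such that the sets $\{f_i\neq0\}$ are disjoint and $\mathbb Ef_i(X)^2\ge c/m>0$. Put $Z=\max_i|f_i(X)-f_i(X')|$. Then $1-\rho_k\le(4/c)\,\mathbb EZ^2$.*

*Proof.* At most two indices have $f_i(X)\neq f_i(X')$. This implies

$$\sum_iW(f_i)\le\mathbb EZ^2\qquad\text{and}\qquad W\Big(\sum_ia_if_i\Big)\le2\sum_ia_i^2W(f_i).$$

By the first inequality, at least $k+1$ indices satisfy $W(f_i)\le2\mathbb EZ^2/m$. By the second, every $f=\sum a_if_i$ in their span satisfies

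$$W(f)\le\frac4m\,\mathbb EZ^2\sum a_i^2\le\frac4c\,\mathbb EZ^2\;\mathbb Ef(X)^2.$$

This span contains a $k$-dimensional space of mean-zero functions. ∎

*Proof of Theorem 4.*

**Step 1: removing atoms.** Replace each measurement $x$ by an independent draw from $\nu$, normalized on $B(x,\eta)$. The new marginal law is non-atomic. A comparison still succeeds whenever $\delta(X,X')+4\eta<\delta(X,Y)$. So the new discriminabilities satisfy $\liminf_{\eta\to0}D_\eta\ge D$.

For a function $f$ of the new measurement, let $Pf$ be its conditional mean given the old one. Then $Pf$ and $f$ have the same conditional mean given $\theta$, and $Pf$ has no larger variance. So $\mathrm{ICC}(f)>0$ implies $Pf\ne0$ and $\mathrm{ICC}(Pf)\ge\mathrm{ICC}(f)$. As $P$ is linear, the replacement cannot increase $\rho_k$. It therefore suffices to prove the upper bounds when the law of $X$ has no atoms.

**Step 2: the line.** Now $F(X)$ is uniform. The tents $f_i=(1-|2mF-(2i-1)|)_+$ satisfy the hypotheses of Lemma 8 with $c=1/3$. Moreover $Z^2\le Z\le2m|F(X)-F(X')|$. By (4), $1-\rho_k\le24m\varepsilon\le96k\varepsilon$.

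**Step 3: spaces satisfying Assumption 1.** By volume comparison, an $r/2$-separated subset of a ball of radius $r$ has at most $N=\lfloor12^d\Lambda\rfloor$ points. So the covering property holds, and balls are precompact by completeness. Take annuli $\mathcal A_i$ for the law of $X$, with centers $a_i$ and radii $r_i<R_i$. Define

$$g_{a,t}(x)=\min\big\{1,\ (2-\delta(x,a)/t)_+\big\},\qquad f_i=g_{a_i,R_i}-g_{a_i,r_i/2},$$

omitting the second term if $r_i=0$. Then $0\le f_i\le1$, with $f_i=1$ on $\mathcal A_i$ and $f_i=0$ outside $2\mathcal A_i$. Lemma 8 applies with $c=c_N$, and it remains to bound $\mathbb EZ^2$.

Let $\sigma_{a,t}$ be $\nu$ restricted to $B(a,3t)$ and normalized to mass one. Suppose that $u=g_{a,t}(X)-g_{a,t}(X')>0$. Then $X\in B(a,2t)$, $u\le1$, and $ut\le\delta(X,X')$. Consequently

$$B(X,ut/2)\subset B\cap B(a,3t)\qquad\text{and}\qquad B(a,3t)\subset B(X,5t).$$

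It follows that

$$\sigma_{a,t}(B)\ge\frac{\nu(B(X,ut/2))}{\nu(B(X,5t))}\ge\frac1\Lambda\Big(\frac u{10}\Big)^d.$$

If the difference is negative, the same bound holds for its absolute value, with $B'$ in place of $B$.

Let $\sigma$ be the sum of the measures $\sigma_{a,t}$ over the at most $2m$ functions $g_{a,t}$ in use. One of these functions changes by at least $Z/2$ between $X$ and $X'$. Hence

$$Z^{d/2}\le\sqrt{20^d\Lambda}\,\Big(\sqrt{\sigma(B)}+\sqrt{\sigma(B')}\Big).$$

Lemma 6 gives $\mathbb EZ^{d/2}\le\sqrt{16\cdot20^d\Lambda m\varepsilon}$. By (1), Lemma 8 and $m\le4k$,

$$1-\rho_k\le\frac4{c_N}\big(64\cdot20^d\Lambda\,k\varepsilon\big)^{\min(1/2,\,2/d)}.$$

Together with Step 2 and the trivial bound $1-\rho_k\le1$, this proves all the upper bounds.

**Step 4: the lower bound.** Let $\varepsilon'=\min(1,k\varepsilon)/2$. Appendix C gives an experiment in $\mathbb R^d$ with failure probability at most $\varepsilon'$ whose best ICC $\rho'$ satisfies

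$$1-\rho'\ge\frac{(\varepsilon')^{\alpha_d}}{700}\ge\frac{\min(1,k\varepsilon)^{\alpha_d}}{1400}.$$

Assign each item independently to one of $k$ equally likely cohorts, and translate cohort $l$ by $lLe_1$. As $L\to\infty$, the failure probability is at most $\varepsilon'/k+o(1)$. This is below $\varepsilon$ for large $L$.

The $k$ cohort means of a mean-zero function sum to zero. So any $k$-dimensional space of such functions contains some $f\ne0$ whose cohort means all vanish. Both $\operatorname{Var}f(X)$ and $W(f)$ are then averages of their within-cohort values. Hence $\mathrm{ICC}(f)\le\rho'$, and $\rho_k\le\rho'$. ∎

## Appendix E. High Dimensions.

We first record a probabilistic use of Turán's theorem, in the manner of Katona [20]. If $U,\tilde U$ are i.i.d. on $S^d$ and $0\le s<1$, then

$$\mathbb P(\langle U,\tilde U\rangle>s)\ge1/A(d+1,s).\tag{5}$$

To see this, write $A=A(d+1,s)$. Draw $n$ independent copies, and join two of them when their inner product is at most $s$. The graph has no clique of size $A+1$, so it has at most $(1-1/A)n^2/2$ edges. Taking expectations and letting $n\to\infty$ gives (5).

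*Proof of Theorem 5(i).* Translating and rescaling the data preserves $D$, so assume $a=0$ and $b=1$. Then $\phi$ satisfies the identity (2).

Relabel $X,X'$ as $P,P'$ with $|P|\le|P'|$, taking $P=X$ in a tie. Relabel $Y,Y'$ as $Q,Q'$ by the same rule. Let

$$E=\big\{|P-Q|\le\max(|P-P'|,|Q-Q'|)\big\}.$$

There are two choices for $P$, two for $Q$, and two terms in the maximum. A union bound gives $\mathbb P(E)\le8\varepsilon$.

We have $\lambda(P)\ge\lambda(P')$ and $\lambda(Q)\ge\lambda(Q')$. So outside $E$, (2) gives

$$|\phi(P)-\phi(Q)|^2\ \ge\ \lambda(P)|P-P'|\cdot\lambda(Q)|Q-Q'|\ \ge\ |\phi(P)-\phi(P')|\cdot|\phi(Q)-\phi(Q')|.\tag{6}$$

Let $q=\mathbb P(\langle\phi(X),\phi(X')\rangle\le s)$, and suppose that $q>0$. Condition on this event for both items, which has probability $q^2$. The right side of (6) is then at least $2-2s$. So $\langle\phi(P),\phi(Q)\rangle>s$ can occur only on $E$. Under the conditioning, $\phi(P)$ and $\phi(Q)$ remain i.i.d., and (5) yields

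$$q^2/A(d+1,s)\le\mathbb P(E)\le8\varepsilon.$$

This bound also holds if $q=0$. Finally, (3) gives $\mathrm{I2C2}(\phi)\ge s(1-q)-q$. ∎

*Proof of Theorem 5(ii).* If $\mathcal R(s)<\tau$, then $e^{-\tau d}A(d+1,s)\to0$. Part (i) then gives $\rho\ge s$, which proves the middle inequality. The left inequality follows from Rankin's bound $\mathcal R(s)\le-\frac12\log(1-s)$ for $0\le s<1$ [21].

For the right inequality, fix $s$ with $\sqrt{1-e^{-2\tau}}<s<1$, and let $d\ge3$. There are $d$ unit vectors in $\mathbb R^d$ with all pairwise inner products equal to $s$, since that Gram matrix is positive definite. Let an item be the image of this set under a uniformly random orthogonal matrix. Let a measurement be a uniformly chosen member of the item.

Then $X$ is uniform on $S^{d-1}$. With probability $1/d$ we have $X'=X$. Otherwise $X'$ is uniform among the unit vectors having inner product $s$ with $X$. A failure requires $\langle X,Y\rangle\ge s$, so the standard estimate for the area of a cap gives

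$$1-D\le(1-s^2)^{d/2}e^{o(d)}\le e^{-\tau d}$$

for large $d$.

It remains to bound $\rho_1$. By the Funk–Hecke formula and Laplace's integral [22], averaging over the unit vectors at inner product $s$ multiplies each spherical harmonic of degree $j$ by

$$\kappa_j=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,V\big)^j,$$

where $V$ is one coordinate of a uniform point of $S^{d-2}$. The base has modulus at most one, and $\mathbb EV^2=1/(d-1)$. Thus $|\kappa_j|\le\sqrt{s^2+1/(d-1)}$ for every $j\ge1$, and

$$\rho_1\le\frac1d+\sqrt{s^2+\frac1{d-1}}.$$

Let $d\to\infty$, and then let $s$ decrease to $\sqrt{1-e^{-2\tau}}$. ∎
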